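\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hY}{\hat Y}
\newcommand{\hp}{\hat p}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{\bf On the Minimax Regret of Multilabel Classification\\ with Partial Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online multilabel problem of Gentile and Orabona. A learner lists at most $S$ of $K$ labels and is told only which of the listed ones are relevant. Label probabilities follow generalized linear models of a $d$-dimensional context chosen by an adaptive adversary. We give an algorithm whose regret over $T$ rounds has leading term $S^{1/4}K^{3/4}\sqrt{dT\ln T}\,\ln^{1/4}(eK/S)$. For $d\ge 3K$ and large $T$ we prove a lower bound that differs from it only by the last factor. Up to logarithms, the best earlier bounds were $d\sqrt{SKT}$ and $K\sqrt{dT}$. For lists of unrestricted length, the original bound $Kd\sqrt T\ln T$ becomes $K\sqrt{dT\ln T}$, which is attained in polynomial time and is optimal up to a constant when $d\ge 3K$.
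\end{abstract}

\section{Introduction}
Think of a news site that covers $K$ topics and has room for $S$ of them on its front page. A reader arrives with a profile, the site fills the page, and the reader opens some of the stories. The site learns nothing about the topics it left out. It can test one of them only by giving it a place on the page, and a poor choice costs more near the top. Moreover, who visits tomorrow may depend on what was shown today, so the profiles cannot be treated as a sequence fixed in advance.

Gentile and Orabona \cite{go} modeled such situations as multilabel classification and ranking with partial feedback, and showed that an upper-confidence algorithm has regret growing like $\sqrt T$. In this paper we ask how the best possible regret depends on the number of labels, the length of the list, and the dimension of the profiles.

\subsection{Related work}
In this overview we treat the link function and the norm of the model vectors as fixed. The main theorem of \cite{go} (Theorem 2 there) bounds the regret by $O(Kd\sqrt T\ln T)$. Their Remark 3 notes that a limit $S$ on the list length turns this into $O(d\sqrt{SKT}\ln T)$. The linear dependence on $d$ comes from confidence intervals that are about $\sqrt d$ standard errors wide. The usual way to avoid this width \cite{auer,chu,lwz} needs contexts that do not react to past observations.

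Reductions to online regression \cite{al,fr} do tolerate adaptive contexts. With the Hamming loss and $S=K$, the problem splits into $K$ two-action problems, and \cite{fr} gives $O(K\sqrt{dT\ln T})$. Qin and Zhang \cite{qz} extend the log-barrier form of this reduction \cite{fgmz} to combinatorial semi-bandits, and \cite{yqz} adds first-order guarantees. With one regressor per label and costs that ignore position, the bound of \cite{qz} is $\tilde O(K\sqrt{dT})$ for every $S$. Their rate is optimal for general function classes, but in the present model it gains nothing from short lists.

The closest work is by Jin \cite{jin}. For linear bandits in which one action is chosen from an adaptive menu of $K\le d$ vectors, Jin proves an upper bound $O(K^{1/4}\sqrt{dT}\ln^{3/4}T)$, with an exponential-time algorithm, and a lower bound $\Omega(K^{1/4}\sqrt{dT})$. Applied in dimension $Kd$, the upper bound gives $K^{3/4}\sqrt{dT}\ln^{3/4}T$ for the linear version of our problem with $S=1$. Two ideas we use appear in that paper. One is that a few well-placed \emph{repairs} of an estimator make narrow confidence intervals valid. The other is to hide a good action by correlating a Gaussian vector with the posterior error, while tracking the trace of the posterior precision. Jin's algorithms treat the menu entries as single actions with a single reward, and Jin's lower bound gives each action its own freely chosen feature vector. Here the learner plays lists, and all labels share one context.

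\subsection{Our results}
The table shows the leading terms.
\begin{center}\small
\begin{tabular}{lll}
\hline
 & Regret & Scope\\
\hline
\cite{go} & $d\sqrt{SKT}\ln T$ & all $S$, ordered lists\\
from \cite{qz} & $K\sqrt{dT}$, up to logarithms & all $S$, unordered lists\\
from \cite{jin} & $K^{3/4}\sqrt{dT}\ln^{3/4}T$ & $S=1$, linear model\\
Theorem \ref{t:main} & $S^{1/4}K^{3/4}\sqrt{dT\ln T}\,\ln^{1/4}(eK/S)$ & all $S$, ordered lists\\
Theorem \ref{t:lower} & $\Omega\bigl(S^{1/4}K^{3/4}\sqrt{dT\ln T}\bigr)$ & all $S$, $d\ge3K$, large $T$\\
\hline
\end{tabular}
\end{center}
For $d\ge K/S$, Theorem \ref{t:main} improves on the better of the first two rows by the factor $(K/S)^{1/4}$, up to logarithms. Theorem \ref{t:lower} shows that all four exponents are optimal as soon as $d\ge\sqrt{SK}$, and that the power of $\ln T$ is optimal when $d\ge 3K$. That power is smaller than the known one even for $S=1$.

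The upper bound rests on a new estimator. For any $\alpha\le1/4$, it outputs intervals about $\sqrt{\ln(1/\alpha)/\alpha}$ standard errors wide, and the squared distances from the true probabilities to these intervals sum to only $O(\alpha d\ln T)$. The lower bound hides order $S$ good labels in a single context, while revealing about as much as hiding one label would.

The algorithm of Theorem \ref{t:main} takes exponential time. When $S$ is proportional to $K$, which includes the setting of the main theorem of \cite{go}, a polynomial-time simplification has the same rate (Theorem \ref{t:fast}).

\subsection{Structure of the paper}
Section \ref{s:model} sets up the model and the sampling rule. Section \ref{s:alg} presents the algorithm with its upper and lower bounds, and Section \ref{s:rank} treats a pairwise ranking loss. The proofs are collected in Section \ref{s:tech}. Section \ref{s:concl} lists what remains open.

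\section{Model and preliminaries}\label{s:model}
Fix $1\le S\le K$. In round $t=1,\dots,T$ an adversary reveals a unit vector $x_t\in\R^d$ and a length $S_t\in\{1,\dots,S\}$. The learner picks, possibly at random, an element $\hY_t$ of the set $\mathcal Y_t$ of ordered lists of at most $S_t$ distinct labels from $[K]$. A set $Y_t\subseteq[K]$ with indicators $y_{i,t}$ is then drawn, and the learner sees $Y_t\cap\hY_t$. The main theorem of \cite{go} concerns the case $S_t=S=K$.

Given everything that precedes the draw of $Y_t$, label $i$ is relevant with probability
\[
p_{i,t}=p(u_i^\top x_t),\qquad p(\Delta)=\frac{L'(-\Delta)}{L'(\Delta)+L'(-\Delta)} .
\]
The labels may be arbitrarily correlated. The adversary may use the unknown vectors $u_i$, the whole past, and its own randomness.

We keep the assumptions of \cite{go} throughout. The vectors satisfy $\|u_i\|\le U$ and $u_i^\top x_t\in D=[-R,R]$. The known function $L\in C^2(D)$ is convex and nonincreasing, so that $p'\ge0$, and there are positive constants with
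\[
p'\le c_L,\qquad (L')^2\le c'_L,\qquad L''\ge c''_L\qquad\text{on }D .
\]
The square loss and the logistic loss are the standard examples. Put
\[
G=\frac{\sqrt{c'_L}}{c''_L},\qquad \kappa=2c_LG,\qquad C=\frac{U^2}{G^2}+4d\ln\Bigl(1+\frac Td\Bigr).
\]
Since $c_L\ge p'(0)=L''(0)/(2|L'(0)|)\ge1/(2G)$, we have $\kappa\ge1$.

For $a\in[0,1]$ and costs $c(j,s)\in[0,1]$, the loss of a list $Y$ is
\[
\ell_{a,c}(Y_t,Y)=a\,|Y_t\setminus Y|+(1-a)\sum_{i\in Y\setminus Y_t}c(j_i,|Y|),
\]
where $j_i$ is the position of $i$ in $Y$. We call the case $a=1/2$, $c\equiv1$ the Hamming loss. Up to a term that does not depend on $Y$, the expected loss under marginals $\bp\in[0,1]^K$ is
\[
F(Y,\bp)=\sum_{i\in Y}\bigl((1-a)\,c(j_i,|Y|)(1-p_i)-a\,p_i\bigr).
\]
With $\bp_t=(p_{i,t})_{i\in[K]}$ and $Y^*_t$ a minimizer of $F(\cdot,\bp_t)$ over $\mathcal Y_t$, the regret is
\[
R_T=\sum_{t=1}^T\reg_t,\qquad \reg_t=F(\hY_t,\bp_t)-F(Y^*_t,\bp_t).
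\]
Our regret analysis uses only two properties of $F$. For all $Y,Y'\in\mathcal Y_t$ and $\bp,\bp'\in[0,1]^K$,
\begin{equation}\label{e:F}
F(Y,\bp)-F(Y,\bp')\le\sum_{i\in Y}(p'_i-p_i)_+,\qquad |F(Y,\bp)-F(Y',\bp)|\le S .
\end{equation}
They hold because the coefficient of each $p_i$ lies in $[-1,0]$, and $F$ takes values in $[-aS,(1-a)S]$.

The next lemma provides our sampling rule. It is the log-barrier rule of \cite{fgmz,qz}, computed by a descent in the style of \cite{taming,qz}. The barrier is placed on labels rather than on label--position pairs, so ordering the list costs nothing extra.

\begin{lemma}\label{l:design}
Let $F$ satisfy (\ref{e:F}). For all $\gamma>0$ and $\bp\in[0,1]^K$ there is a distribution $\pi$ on $\mathcal Y_t$, with inclusion probabilities $q_i=\pi\{Y:i\in Y\}>0$, such that
\begin{equation}\label{e:design}
\E_{Y'\sim\pi}F(Y',\bp)-F(Y,\bp)+\frac1\gamma\sum_{i\in Y}\frac1{q_i}\le\frac{2K}\gamma\qquad\text{for all }Y\in\mathcal Y_t .
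\end{equation}
For $\ell_{a,c}$, it can be computed with a number of arithmetic operations polynomial in $K$ and $\gamma$.
\end{lemma}
\begin{proof}
Let $\Psi(\pi)=\gamma\,\E_\pi F-\sum_i\ln q_i$. Start from the uniform distribution on lists of length one, where $\Psi$ exceeds its infimum by at most $\gamma S+K\ln K$. Put $B=2K+\gamma S$ and $\epsilon=K/(2B^2)$. While some $Y$ violates (\ref{e:design}), replace $\pi$ by $(1-\epsilon)\pi+\epsilon\delta_Y$.

In such a step, let $\lambda_1=\gamma(\E_\pi F-F(Y,\bp))$ and $\lambda_2=(2K-\lambda_1)_+\le B$. The violation gives $\sum_{i\in Y}1/q_i\ge\lambda_2$. Every $q_i$ is multiplied by $1-\epsilon$ if $i\notin Y$, and by at least $(1-\epsilon)(1+\epsilon/q_i)$ if $i\in Y$. Hence $\Psi$ changes by at most
\begin{align*}
-\epsilon\lambda_1-K\ln(1-\epsilon)-\ln(1+\epsilon\lambda_2)
&\le-\epsilon(\lambda_1+\lambda_2)+K(\epsilon+\epsilon^2)+\epsilon^2B^2/2\\
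&\le-\epsilon K+\epsilon^2B^2=-K^2/(4B^2).
\end{align*}
So the procedure stops after polynomially many steps. For $\ell_{a,c}$, maximizing the left side of (\ref{e:design}) over lists of a given length is an assignment problem between labels and positions.
\end{proof}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}\small
{\bf Parameters:} $\alpha\in(0,1/4]$, $\gamma>0$, and $\beta=\sqrt{\ln(\kappa/\alpha)/\alpha}$.\\
{\bf Initialization:} for $i\in[K]$, $A_{i,0}=I$, and $W_{i,0}$ is the unit mass at $0\in\R^d$.\\[1mm]
{\bf For} $t=1,\dots,T$:
\begin{enumerate}
\item Receive $x_t$ and $S_t$. Write $f_t(w)=p([w^\top x_t]_D)$.
\item For $i\in[K]$, set
\[
s_{i,t}=\sqrt{x_t^\top(A_{i,t-1}+x_tx_t^\top)^{-1}x_t},\qquad b_{i,t}=\min\{1,\kappa\beta s_{i,t}\}.
\]
Let $\hp_{i,t}$ be the smallest $z\in[0,1]$ with $\sum_wW_{i,t-1}(w)\,\psi_{b_{i,t}}(f_t(w)-z)=0$, and let $\bar p_{i,t}=\min\{1,\hp_{i,t}+2b_{i,t}\}$.
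\item Apply Lemma \ref{l:design} to $\bar\bp_t=(\bar p_{i,t})_{i\in[K]}$ to obtain $\pi_t$ and $q_{i,t}$. Output $\hY_t\sim\pi_t$.
\item Observe $y_{i,t}$ for $i\in\hY_t$.
\item For $i\notin\hY_t$, keep $A_{i,t}=A_{i,t-1}$ and $W_{i,t}=W_{i,t-1}$. For $i\in\hY_t$, set $A_{i,t}=A_{i,t-1}+x_tx_t^\top$, and form $W_{i,t}$ by splitting each atom $w$ of $W_{i,t-1}$ into the three atoms
\[
w_\xi=w'-G\Bigl(\chi+\frac{\xi\beta}{s_{i,t}}\Bigr)A_{i,t}^{-1}x_t,\qquad\xi\in\{-1,0,1\}.
\]
Here $w'$ is the projection of $w$ onto $\{v:v^\top x_t\in D\}$ in the norm $\|\cdot\|_{A_{i,t-1}}$, and $\chi=\varsigma L'(\varsigma\,x_t^\top w')/\sqrt{c'_L}$ with $\varsigma=2y_{i,t}-1$. Atom $w_\xi$ receives mass
\[
W_{i,t-1}(w)\Bigl(1+\tfrac14\psi_{b_{i,t}}\bigl(f_t(w)-\hp_{i,t}\bigr)(y_{i,t}-\hp_{i,t})\Bigr)\times
\begin{cases}1-\alpha s_{i,t}^2&\text{if }\xi=0,\\ \alpha s_{i,t}^2/2&\text{if }\xi=\pm1.\end{cases}
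\]
\end{enumerate}
\end{minipage}}
\caption{\label{f:alg}The algorithm for ordered lists of bounded length.}
\end{figure}

\section{Algorithm and regret bounds}\label{s:alg}
The algorithm is shown in Figure \ref{f:alg}. We write $[\cdot]_D$ for clipping to $D$, $\|v\|_A^2=v^\top Av$, and $\psi_b(z)=\operatorname{sgn}(z)(|z|-b)_+$ for soft thresholding.

For each label, the algorithm keeps a matrix $A_{i,t}$ and a finitely supported distribution $W_{i,t}$ over candidate vectors. The branch $\xi=0$ of Step 5 is the second-order update of \cite{go}, which derives from \cite{hak}. The branches $\xi=\pm1$ add a repair, in the sense of \cite{jin}, along the current context. They receive a share of the mass proportional to $s_{i,t}^2$. These shares sum to $O(\alpha d\ln T)$ over the whole run, which is why we do not pay $\ln T$ to specify the time of each repair.

Step 2 combines the candidates by defensive forecasting \cite{vts}. A candidate bets against $\hp_{i,t}$ only if it disagrees with it by more than $b_{i,t}$, and $\hp_{i,t}$ is chosen so that the bets cancel. The root exists because the sum in Step 2 is continuous in $z$, nonnegative at $0$, and nonpositive at $1$. The cancellation keeps the total mass of $W_{i,t}$ equal to one.

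Ignoring logarithms, the widths $b_{i,t}$ contribute $\sqrt{SKdT/\alpha}$ to the regret, and errors beyond these widths contribute $K\sqrt{\alpha dT}$. The two balance at $\alpha\approx\sqrt{S/K}$.

\begin{theorem}\label{t:main}
Let $\delta\in(0,1)$, $\Lambda=\ln(3/\delta)$, and $\Gamma=\bigl(\frac KS\ln\frac{eK}S\bigr)^{1/4}$. Run the algorithm in Figure \ref{f:alg} with
\[
\alpha=\frac{S\,\Gamma^2}{4K},\qquad\gamma=\frac12\sqrt{\frac T{\alpha C+\Lambda}} .
\]
Then, with probability at least $1-\delta$,
\[
R_T\le30\,\kappa\sqrt{\ln(4\kappa)}\;\Gamma\sqrt{SKTC}+45\,K\sqrt{T\Lambda}.
\]
\end{theorem}

Fix $L$ and $U$ and take $\delta=1/T$. For $d\ge\sqrt{K/S}$ the first term dominates, and
\begin{equation}\label{e:rate}
\E R_T=O\Bigl(S^{1/4}K^{3/4}\sqrt{dT\ln T}\,\ln^{1/4}(eK/S)\Bigr).
\end{equation}
For $d<\sqrt{K/S}$ the bound of \cite{go} remains the better one, up to logarithms.

Repairs are unnecessary when lists can be long. The \emph{single-vector variant} of the algorithm keeps only the atom $\xi=0$, with mass one, and sets $b_{i,t}=0$. Thus $\bar p_{i,t}=\hp_{i,t}=f_t(w)$ for the only atom $w$. This variant is essentially the reduction of \cite{qz}, applied to the estimator of \cite{go} and extended to position-dependent costs.

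\begin{theorem}\label{t:fast}
With $\gamma=\frac2\kappa\sqrt{T/(C+8\Lambda)}$, the single-vector variant uses a number of operations polynomial in $K$, $d$ and $T$. With probability at least $1-\delta$,
\[
R_T\le6\,\kappa K\sqrt{T(C+8\Lambda)} .
\]
\end{theorem}

This removes a factor $\sqrt{d\ln(1+T/d)}$ from the main theorem of \cite{go}, under the same assumptions. We now turn to lower bounds.

\begin{theorem}\label{t:lower}
There are absolute constants $c_0,c_1>0$ with the following property. Fix $U>0$ and a function $L$ as in Section \ref{s:model} that is $C^3$ near $0$. Consider the Hamming loss with $S_t=S$ and conditionally independent labels. There is a $T_0$, polynomial in $K$ and $d$, such that for every $T\ge T_0$ and every algorithm, some vectors $u_1,\dots,u_K$ and some adaptive adversary force
\begin{enumerate}
\item[i.] $\E R_T\ge c_0\,S^{1/4}K^{3/4}\sqrt{dT\ln T}$, if $d\ge3K$;
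\item[ii.] $\E R_T\ge c_0\,S^{1/4}K^{3/4}\sqrt{dT}$, if $d\ge\sqrt{SK}$ or $S=K$;
\item[iii.] $\E R_T\ge c_0\,d\sqrt{KT}$, if $c_1S\ln(eK/S)\le d\le\sqrt{SK}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{t:lower} covers the square and logistic losses. Together with Theorem \ref{t:fast}, it shows that for $S=K$, $d\ge3K$ and large $T$, the minimax regret is $\Theta(K\sqrt{dT\ln T})$. For general $S$, part i matches (\ref{e:rate}) up to $\ln^{1/4}(eK/S)$, a factor that depends on neither $d$ nor $T$. Part iii shows that for bounded $S$ and $\ln K\lesssim d\le\sqrt K$, the rate $d\sqrt{KT}$ of \cite{go} is optimal up to logarithms. We have not tried to optimize constants.
\end{remark}

\begin{remark}
The bound printed in Theorem 2 of \cite{go} carries a prefactor $1-a$. It arises in the proof of their Lemma 8, where the coefficient $\frac a{1-a}+c(j,s)$ is replaced by $c(j,s)$. With the omitted term restored, the prefactor is $a+(1-a)\max c\le1$. For the Hamming loss this changes their bound by a factor of two, so our comparisons are unaffected.
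\end{remark}

\section{On ranking with partial feedback}\label{s:rank}
The second loss studied in \cite{go} counts inverted pairs inside the list and charges for relevant labels outside it. For $Y=(i_1,\dots,i_s)$ it is
\[
\ell_{p\text{-}rank,t}(Y_t,Y)=\sum_{j<l}(1-y_{i_j,t})\,y_{i_l,t}+S_t\,|Y_t\setminus Y| .
\]
As in \cite{go}, we assume for this loss that the labels are conditionally independent. Up to a term that does not depend on $Y$, the expected loss is then $2S\,F_t(Y,\bp_t)$, where
\[
F_t(Y,\bp)=\frac1{2S}\Bigl(\sum_{j<l}(1-p_{i_j})\,p_{i_l}-S_t\sum_jp_{i_j}\Bigr).
\]
This is not linear in $\bp$, but our analysis does not need linearity.

\begin{theorem}\label{t:rank}
Suppose the labels are conditionally independent. Run the algorithm of Theorem \ref{t:main} with $F_t$ in place of $F$. With probability at least $1-\delta$, its regret with respect to $\ell_{p\text{-}rank,t}$ is at most $2S$ times the bound of Theorem \ref{t:main}.
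\end{theorem}

The leading term is $\tilde O(S\cdot S^{1/4}K^{3/4}\sqrt{dT})$, while the argument of \cite{go} gives $\tilde O(S\cdot d\sqrt{SKT})$.\footnote{The outer factor $S$ reflects the scale of the loss. It is missing from the statement of Theorem 5 in \cite{go}, but is present in its proof until the final inequality.}

\section{Technical details}\label{s:tech}
\subsection{Upper bounds}
Let $\E_t$ denote expectation given the past, $x_t$ and $S_t$, before $\hY_t$ is drawn. We have $0<s_{i,t}^2\le1/2$. If $i\in\hY_t$, then $s_{i,t}^2\le-\ln(1-s_{i,t}^2)=\ln(\det A_{i,t}/\det A_{i,t-1})$. Since $\tr A_{i,T}\le d+T$, it follows that
\begin{equation}\label{e:ell}
\sum_{t:\,i\in\hY_t}s_{i,t}^2\le d\ln(1+T/d)\le C/4 .
\end{equation}
We track the excess error and the potential
\[
h_{i,t}=\bigl(|\hp_{i,t}-p_{i,t}|-2b_{i,t}\bigr)_+,\qquad
Z_{i,t}=\sum_wW_{i,t}(w)\exp\Bigl(-\frac\alpha{G^2}\|w-u_i\|^2_{A_{i,t}}\Bigr)\le1 .
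\]
For the single-vector variant we use these definitions with $\alpha=1/8$. The key lemma says that a large excess error tends to increase the potential.

\begin{lemma}\label{l:pot}
On the event $i\in\hY_t$,
\[
\E_t\Bigl[\frac{Z_{i,t-1}}{Z_{i,t}}\Bigm|\hY_t\Bigr]\le\exp\Bigl(4\alpha s_{i,t}^2-\frac{h_{i,t}^2}{16}\Bigr).
\]
For the single-vector variant, the same holds with $4\kappa^2$ in place of $16$.
\end{lemma}
\begin{proof}
We drop the index $i$, and also $t$ where possible. The only randomness is $y$, which has mean $p=p_{i,t}$. Fix an atom $w$ of $W_{t-1}$ and set
\[
f=f_t(w),\qquad v=\frac{(w'-u)^\top x}G,\qquad\psi=\psi_b(f-\hp),\qquad\phi=(|f-p|-b)_+ .
\]
Since $x^\top w'=[x^\top w]_D$, we have $|f-p|\le\kappa|v|/2$. The triangle inequality gives $h\le|\psi|+\phi$.

Projection does not increase the $A_{t-1}$-distance to $u$. Using also $x^\top A_t^{-1}x=s^2$ and $|\chi|\le1$, we get
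\begin{align*}
\frac{\|w_\xi-u\|_{A_t}^2-\|w-u\|_{A_{t-1}}^2}{G^2}
&\le v^2-2\Bigl(\chi+\frac{\xi\beta}s\Bigr)v+(\chi s+\xi\beta)^2\\
&\le(v^2-2\chi v+2s^2)+\Bigl(2\xi^2\beta^2-\frac{2\xi\beta v}s\Bigr).
\end{align*}
So the three descendants of $w$ contribute to $Z_t$ at least $Q_1Q_2Q_3$ times what $w$ contributes to $Z_{t-1}$, where
\begin{gather*}
Q_1=e^{-\alpha(v^2-2\chi v+2s^2)},\qquad Q_2=1+\psi\,(y-\hp)/4,\\
Q_3=1-\alpha s^2+\alpha s^2e^{-2\alpha\beta^2}\cosh(2\alpha\beta v/s).
\end{gather*}
Thus $Z_t/Z_{t-1}$ is at least an average of $Q_1Q_2Q_3$ over the atoms, with weights that do not depend on $y$. By convexity of $z\mapsto1/z$, it suffices to prove the claimed bound for $\E[1/(Q_1Q_2Q_3)]$, one atom at a time.

\emph{The repair.} We claim that $Q_3\ge1-\alpha s^2+\phi^2$. This is clear if $\phi=0$. If $\phi>0$, then $b<1$, so $b=\kappa\beta s$. With $\lambda=|v|/(2\beta s)$ we have $|f-p|\le b\lambda$. Hence $\lambda>1$ and $\phi\le b(\lambda-1)$. Let $\ell=\alpha\beta^2=\ln(\kappa/\alpha)\ge1$. The last term of $Q_3$ is at least
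\[
\frac{\alpha s^2}2\,e^{2\ell}e^{4\ell(\lambda-1)}\ge\frac{\kappa^2s^2}{2\alpha}\cdot8\ell^2(\lambda-1)^2=4\ell\,b^2(\lambda-1)^2\ge\phi^2,
\]
which proves the claim. Since $\phi\le1$,
\[
Q_3\ge(1-\alpha s^2)(1+\phi^2)\ge\exp(-2\alpha s^2+\phi^2/2).
\]

\emph{The bet.} From $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get $\ln Q_2\ge\psi\,(y-\hp)/4-\psi^2/16$. Soft thresholding satisfies $\psi\cdot(f-\hp)=\psi^2+b|\psi|$. Therefore
\begin{equation}\label{e:bet}
\psi\cdot(p-\hp)\ge\psi^2-|\psi|\phi\ge\tfrac34\psi^2-\phi^2 .
\end{equation}

\emph{The gradient step.} The function $\Delta\mapsto pL(\Delta)+(1-p)L(-\Delta)$ is $c''_L$-strongly convex. Its derivative vanishes at $u^\top x$, by the definition of the link, and equals $\sqrt{c'_L}\,\E\chi$ at $x^\top w'$. Hence $v\,\E\chi\ge v^2$.

The bounds on $Q_2$ and $Q_3$ give
\[
-\ln(Q_1Q_2Q_3)\le4\alpha s^2+\alpha v^2+\frac{\psi^2}{16}-\frac{\phi^2}2+X,\qquad X=-2\alpha\chi v-\frac{\psi\,(y-\hp)}4 .
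\]
By (\ref{e:bet}) and $v\,\E\chi\ge v^2$, we have $\E X\le-2\alpha v^2-\frac3{16}\psi^2+\frac14\phi^2$. The two values of $X$ differ by at most $4\alpha|v|+|\psi|/4$, so Hoeffding's lemma gives $\ln\E e^X\le\E X+4\alpha^2v^2+\psi^2/64$. Altogether,
\[
\ln\E\frac1{Q_1Q_2Q_3}\le4\alpha s^2-\alpha(1-4\alpha)v^2-\frac7{64}\psi^2-\frac14\phi^2 .
\]
The first assertion follows from $\alpha\le1/4$ and $h^2\le\frac32\psi^2+3\phi^2$.

In the single-vector variant only $Q_1$ is present. The same computation with $\alpha=1/8$ gives $\ln\E[1/Q_1]\le2\alpha s^2-v^2/16$, and now $h=|f-p|\le\kappa|v|/2$.
\end{proof}

\begin{lemma}\label{l:sum}
With probability at least $1-\delta/3$,
\[
\sum_{t=1}^T\sum_{i=1}^Kq_{i,t}h_{i,t}^2\le32K(\alpha C+\Lambda).
\]
For the single-vector variant, the bound is $\kappa^2K(C+8\Lambda)$.
\end{lemma}
\begin{proof}
For $q,h\in[0,1]$ we have $1-q+qe^{-h^2/16}\le e^{-qh^2/32}$. By Lemma \ref{l:pot},
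\[
M_{i,t}=\frac{Z_{i,0}}{Z_{i,t}}\exp\sum_{\tau\le t}\Bigl(\frac{q_{i,\tau}h_{i,\tau}^2}{32}-4\alpha s_{i,\tau}^2\one\{i\in\hY_\tau\}\Bigr)
\]
is therefore a supermartingale started at $1$. The AM--GM inequality gives $\E\prod_iM_{i,T}^{1/K}\le1$, whatever the dependence among the labels. By Markov's inequality, $\sum_i\ln M_{i,T}\le K\Lambda$ with probability at least $1-\delta/3$. Now use $Z_{i,T}\le1$, $Z_{i,0}\ge e^{-\alpha U^2/G^2}$, and the first inequality in (\ref{e:ell}). For the variant, replace $32$ by $8\kappa^2$ and $\alpha$ by $1/8$.
\end{proof}

The next lemma converts excess errors into regret.

\begin{lemma}\label{l:step}
In every round, $\displaystyle\E_t\reg_t\le\frac{3K}\gamma+\frac\gamma2\sum_iq_{i,t}h_{i,t}^2+4\sum_iq_{i,t}b_{i,t}$.
\end{lemma}
\begin{proof}
Drop $t$. The definitions give $\bar p_i-p_i\le4b_i+h_i$ and $p_i-\bar p_i\le h_i$. By (\ref{e:F}),
\[
\reg\le F(\hY,\bar\bp)-F(Y^*,\bar\bp)+\sum_{i\in\hY}(4b_i+h_i)+\sum_{i\in Y^*}h_i .
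\]
Take expectations and apply (\ref{e:design}) to $Y^*$:
\[
\E_t\reg\le\frac{2K}\gamma+\sum_{i\in Y^*}\Bigl(h_i-\frac1{\gamma q_i}\Bigr)+\sum_iq_ih_i+4\sum_iq_ib_i .
\]
Finally, $h_i-1/(\gamma q_i)\le\gamma q_ih_i^2/4$ and $q_ih_i\le1/\gamma+\gamma q_ih_i^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Note that $\alpha\le1/4$, since $\ln(eK/S)\le K/S$. As $R_T\le ST$, we may assume $\Lambda\le T$, so that $S\Lambda\le K\sqrt{T\Lambda}$.

Let $X_t\in[0,S]$ be determined by the end of round $t$. On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Markov's inequality for the resulting exponential supermartingales shows that each of
\begin{equation}\label{e:conc}
\sum_tX_t\le2\sum_t\E_tX_t+S\Lambda,\qquad\sum_t\E_tX_t\le2\sum_tX_t+2S\Lambda
\end{equation}
holds with probability at least $1-\delta/3$. We apply the first to $\reg_t$ and the second to $\sum_{i\in\hY_t}b_{i,t}$. At most $ST$ labels are listed in total, so Cauchy--Schwarz and (\ref{e:ell}) give $\sum_t\sum_{i\in\hY_t}b_{i,t}\le\frac12\kappa\beta\sqrt{SKTC}$. With Lemmas \ref{l:sum} and \ref{l:step}, we obtain, with probability at least $1-\delta$,
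\begin{align*}
R_T&\le\frac{6KT}\gamma+32\gamma K(\alpha C+\Lambda)+8\kappa\beta\sqrt{SKTC}+17S\Lambda\\
&\le28K\sqrt{\alpha TC}+8\kappa\beta\sqrt{SKTC}+45K\sqrt{T\Lambda}.
\end{align*}
Our choice of $\alpha$ gives $K\sqrt\alpha=\frac12\Gamma\sqrt{SK}$. It also gives $\ln(\kappa/\alpha)\le\ln(4\kappa\sqrt{K/S})\le\ln(4\kappa)\ln(eK/S)$, and hence $\beta\le2\Gamma\sqrt{\ln(4\kappa)}$. Substituting completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fast}]
Now $b_{i,t}=0$. Lemmas \ref{l:sum} and \ref{l:step} and the first inequality in (\ref{e:conc}) give
\[
R_T\le6KT/\gamma+\gamma\kappa^2K(C+8\Lambda)+S\Lambda=5\kappa K\sqrt{T(C+8\Lambda)}+S\Lambda .
\]
The last term is absorbed as before. The operation count follows from Lemma \ref{l:design}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rank}]
The function $F_t(Y,\cdot)$ depends only on the coordinates in $Y$, vanishes at $0$, and satisfies
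\[
\frac{\partial F_t}{\partial p_{i_j}}=\frac1{2S}\Bigl(\sum_{l<j}(1-p_{i_l})-\sum_{l>j}p_{i_l}-S_t\Bigr)\in[-1,0].
\]
So $F_t$ satisfies (\ref{e:F}), and the proof of Theorem \ref{t:main} applies.
\end{proof}

\subsection{Lower bounds}
We first analyze a game with Gaussian observations, and then embed it in the multilabel problem. The game is divided into phases, each of which hides a set of good labels in one context. This builds on the single-action construction of \cite{jin}. The phases are grouped into epochs at geometrically decreasing scales, a device used in \cite{lwz} to gain a factor $\sqrt{\ln T}$.

\paragraph{The Gaussian game.}
Let $\eta=10^{-6}$. The parameters are positive integers $k,m,J,N,n$ and reals $\rho\ge0$, $\sigma>0$ with
\begin{equation}\label{e:par}
\rho^2S\le\eta,\qquad N\rho^2\le\eta k,\qquad Nn\sigma^2=\eta km .
\end{equation}
There are $K_0=kS$ labels, divided into $S$ blocks of size $k$. We view a vector $r\in\R^{K_0m}$ as a stack of vectors $r_1,\dots,r_{K_0}\in\R^m$. Draw independent standard normal vectors $v^{(1)},\dots,v^{(J-1)},r^{(J)}\in\R^{K_0m}$, and set
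\[
r^{(j)}=\tfrac{\sqrt3}2v^{(j)}+\tfrac12r^{(j+1)}\qquad(j<J).
\]
Each $r^{(j)}$ is standard normal and independent of $v^{(1)},\dots,v^{(j-1)}$.

The game has $J$ epochs, each made of $N$ phases of $n$ rounds. Consider a phase of epoch $j$, and write $r=r^{(j)}$. The \emph{record} $H$ consists of $v^{(1)},\dots,v^{(j-1)}$ and of the sets $P$, vectors $z$, choices and scores of all earlier phases. Lemma \ref{l:post} shows that, given $H$, the vector $r$ has a law $\N(\mu,\Sigma)$ with $0\prec\Sigma\preceq I$. The phase runs as follows.
\begin{enumerate}
\item A hidden set $P$ is drawn. Independently, each block contributes no label with probability $1/2$, and one uniformly random label otherwise. Put $g=\one_P-\frac1{2k}\one$ and $B=g\otimes I_m$. A blockwise computation gives
\begin{equation}\label{e:g}
\|g\|^2\le S,\qquad\E\,gg^\top\preceq I/(2k).
\end{equation}
\item A vector $z\sim\N\bigl(\rho B^\top(r-\mu),\,I_m-\rho^2B^\top\Sigma B\bigr)$ is drawn, and the player is shown $H$ and $z$. Put $\bar z=z/\|z\|$, $X=I_{K_0}\otimes\bar z$ and $\theta=X^\top r$, so that $\theta_i=r_i^\top\bar z$.
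\item In each of the $n$ rounds, the player chooses a set $\hY$ of at most $S$ labels. For each $i\in\hY$ it sees a fresh score with law $\N(\sigma\theta_i,1)$. The \emph{gap} of the round is
\[
\gap=\max_{|Y|\le S}\sum_{i\in Y}\theta_i-\sum_{i\in\hY}\theta_i .
\]
\end{enumerate}
By conditioning on its random seed, we may take the player to be deterministic. Let $M=X^\top\Sigma X$. Since $X^\top X=I$, we have $0\prec M\preceq I$. The first lemma shows that most of the uncertainty survives throughout the game.

\begin{lemma}\label{l:post}
In every phase, the law of $r$ given $H$ is $\N(\mu,\Sigma)$ with $0\prec\Sigma\preceq I$, where $\mu$ and $\Sigma$ are functions of $H$ that do not depend on the player's strategy. The variables $H$, $P$ and $z$ are independent, $z$ is standard normal, and $\E\tr(I-M)\le4\eta K_0$.
\end{lemma}
\begin{proof}
We argue by induction over the phases. Given $v^{(1)},\dots,v^{(j-1)}$, the vector $r$ is standard normal, and for $j'\le j$ the vector $r^{(j')}$ equals $2^{j'-j}r$ plus a known vector. Write the likelihood of the record in chronological order. The factors for the sets $P$ and for the player's choices do not involve $r$. Every other factor is a Gaussian density whose mean is affine in $r$, with coefficients and covariance determined by the earlier part of the record. So the posterior is Gaussian, with $\Sigma=(I+\Xi)^{-1}$, where $\Xi\succeq0$ is the sum of the precisions contributed by these factors.

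The covariance in Step 2 is at least $I/2$, by (\ref{e:par}) and (\ref{e:g}). Hence a vector $z$ from epoch $j'$ adds at most $4^{j'-j}\cdot2\rho^2Sm$ to $\tr\Xi$. A score from that epoch adds $4^{j'-j}\sigma^2$. Therefore
\[
\tr(I-\Sigma)\le\tr\Xi\le\tfrac43\bigl(2N\rho^2Sm+NnS\sigma^2\bigr)\le4\eta K_0m .
\]
The set $P$ is independent of $(H,r)$. Given $(H,P)$, the vector $z$ is Gaussian with mean $0$ and covariance $I_m$, which proves the independence claim. Finally, $\E XX^\top=I/m$, so $\E\tr(I-M)=\E\tr(I-\Sigma)/m$.
\end{proof}

The second lemma shows that the player usually misses the hidden set.

\begin{lemma}\label{l:plant}
Let $\nu=\rho\sqrt m$. Suppose that $\nu^2\ge\ln(ek)/\eta$ and $N\ge\rho^2m^2$. Then, in every round, $\Pr(\gap\ge\nu S/16)\ge1/8$.
\end{lemma}
\begin{proof}
The hypotheses and (\ref{e:par}) give $k\ge\nu^4/\eta\ge1/\eta$ and $m=\nu^2/\rho^2\ge1/\eta$.

\emph{Step 1: making the covariance independent of $P$.} Let $\tau=\rho\|z\|$. Given $(H,P)$, the covariance between $r$ and $z$ is $\rho\Sigma B$. Also $Bz=\|z\|Xg$. Gaussian conditioning shows that, given $(H,P,z)$,
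\[
\theta\sim\N\bigl(X^\top\mu+\tau Mg,\;M^{1/2}(I-V)M^{1/2}\bigr),\qquad V=\rho^2Q^\top BB^\top Q,\quad Q=\Sigma XM^{-1/2}.
\]
From $\Sigma^2\preceq\Sigma$ we get $Q^\top Q\preceq I$. Then (\ref{e:par}) and (\ref{e:g}) give $0\preceq V\preceq\eta I$ and $\E\tr V\le\rho^2K_0/(2k)\le\eta$. The Kullback--Leibler divergence of this Gaussian from the one with the same mean and covariance $M$ is
\[
\tfrac12\bigl(-\tr V-\ln\det(I-V)\bigr)\le\tfrac12\tr V^2\le\tfrac\eta2\tr V .
\]
By Pinsker's inequality, replacing the covariance by $M$ changes the probability of any event of the current phase by at most $\eta$. We make this replacement for the rest of the proof. We can then write
\[
\theta=\theta^0+\tau Mg,\qquad\theta^0=X^\top r^0,
\]
where $r^0\sim\N(\mu,\Sigma)$ given $H$, and $(H,r^0)$, $P$, $z$ are independent. Unconditionally $r^0$ has the law of $r$, so $\theta^0$ is standard normal in $\R^{K_0}$.

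\emph{Step 2: few hidden labels are found.} Condition on $(H,z,\theta^0)$, which leaves the law of $P$ unchanged. Let $\Pr_i$ denote further conditioning on $i\in P$. Let $\Pr_i^0$ denote further conditioning on the event that the block of $i$ contributes no label, so that $\Pr_i^0\le2\Pr$.

If $P$ is fixed outside that block, the two cases give vectors $\theta$ that differ by $\tau$ times the $i$th column of $M$. Let $n_l$ be the number of times label $l$ is chosen in the phase. By the chain rule, the divergence of the law of the phase's observations under $\Pr_i^0$ from their law under $\Pr_i$ satisfies
\[
\KL_i\le\frac{\sigma^2\tau^2}2\,\E_i^0\sum_ln_lM_{li}^2\le\sigma^2\tau^2\,\E\sum_ln_lM_{li}^2 .
\]
Since $\sum_iM_{li}^2\le1$ and $\sum_ln_l\le nS$, we get $\sum_i\KL_i\le\sigma^2\tau^2nS$. Let $\hY$ be the choice in the round under consideration. Pinsker's inequality and Cauchy--Schwarz give
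\[
\E|\hY\cap P|=\frac1{2k}\sum_i\Pr_i(i\in\hY)\le\frac1{2k}\sum_i\Bigl(2\Pr(i\in\hY)+\sqrt{\KL_i/2}\Bigr)\le\frac Sk+S\sigma\tau\sqrt{\frac nk}.
\]
Now remove the conditioning. Because $\E[\sigma^2\tau^2n/k]=\eta\rho^2m^2/N\le\eta$, we conclude that $\E|\hY\cap P|\le S(1/k+\sqrt\eta)$.

\emph{Step 3: comparison with $P$.} Since $|P|\le S$, the gap is at least $(\one_P-\one_{\hY})^\top\theta$. Writing $\theta=\tau g-\tau(I-M)g+\theta^0$, we obtain $\gap\ge\tau(|P|-\mathcal E_1)-2\mathcal E_2$, where
\[
\mathcal E_1=|\hY\cap P|+\frac S{2k}+\sqrt{2S}\,\|(I-M)g\|,\qquad\mathcal E_2=\max_{|Y|\le S}\sum_{i\in Y}|\theta_i^0| .
\]
By (\ref{e:g}) and Lemma \ref{l:post}, $\E\|(I-M)g\|^2\le\E\tr(I-M)/(2k)\le2\eta S$. With Step 2 and $k\ge1/\eta$, this gives $\E\mathcal E_1\le4\sqrt\eta\,S$.

For any $\lambda\ge0$ we have $\mathcal E_2\le S\lambda+\sum_i(|\theta_i^0|-\lambda)_+$, and each term of the sum has mean at most $e^{-\lambda^2/2}$. Taking $\lambda=\sqrt{2\ln k}$ gives $\E\mathcal E_2\le2S\sqrt{\ln(ek)}\le2\sqrt\eta\,\nu S$.

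The independent events $|P|\ge S/2$ and $\tau\ge\nu/2$ each have probability at least $1/2$, the first by symmetry and the second by Chebyshev's inequality for $\|z\|^2$. By Markov's inequality, $\mathcal E_1\le S/4$ and $\mathcal E_2\le\nu S/32$ both hold except with probability $80\sqrt\eta$. When all four events occur, $\gap\ge\nu S/16$. Accounting for Step 1, this has probability at least $1/4-80\sqrt\eta-\eta\ge1/8$.
\end{proof}

When $K/S$ is bounded, no hidden set is needed.

\begin{lemma}\label{l:simple}
If $k=n=1$ and $\rho=0$, then in every round $\Pr(\gap\ge S/6)\ge1/36$.
\end{lemma}
\begin{proof}
Now $z$ is independent of $(H,r)$, so $\theta$ is standard normal in $\R^S$. Given $(H,z)$, which determines $\hY$, it has mean $X^\top\mu$ and covariance $M$. Thus $\E\|X^\top\mu\|^2=\E\tr(I-M)\le4\eta S$, and so $\E\sum_{i\in\hY}\theta_i\le2\sqrt\eta\,S$. It follows that $\E\gap\ge S/\sqrt{2\pi}-2\sqrt\eta\,S\ge S/3$. Also $0\le\gap\le\|\theta\|_1$, so $\E\gap^2\le S^2$. The Paley--Zygmund inequality gives the claim.
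\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
For part i, take $J=\lfloor\frac14\log_2T\rfloor$ and $m=d-K-1\ge d/3$. For parts ii and iii, take $J=1$ and $m=d$. We use one of two settings for the other parameters.
\begin{enumerate}
\item[(A)] $k=\lfloor K/S\rfloor$, $\nu^2=\eta\min\{m/S,\sqrt k\}$, $\rho=\nu/\sqrt m$, $N=\lceil\nu^2m\rceil$ and $n=\lfloor T/(JN)\rfloor$. We use this setting only when $\nu^2\ge\ln(ek)/\eta$. Then $\rho^2S\le\eta$ and $N\rho^2\le2\nu^4\le\eta k$, and Lemma \ref{l:plant} applies.
\item[(B)] $k=n=1$, $\rho=0$ and $N=\lfloor T/J\rfloor$. Here we put $\nu=1$, and Lemma \ref{l:simple} applies.
\end{enumerate}
In both settings $\sigma$ is defined by (\ref{e:par}), and every round of the game satisfies
\begin{equation}\label{e:gap}
\Pr(\gap\ge\nu S/16)\ge1/36 .
\end{equation}
For large $T$ we have $T/2\le JNn\le T$, and hence $\eta kmJ/T\le\sigma^2\le2\eta kmJ/T$. Each $o(1)$ below is at most a polynomial in $K$, $d$ and $\ln T$ times a negative power of $T$. This is why $T_0$ can be taken polynomial in $K$ and $d$.

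\emph{The instance.} Let $\omega=1/(\sqrt{2\pi}\,p'(0))$, and set $u_i=0$ for $i>K_0$. We arrange that $u_i^\top x_t=\omega\sigma\theta_i$ for $i\le K_0$. For parts ii and iii, take $u_i=\omega\sigma r_i^{(1)}$ and $x_t=\bar z$. For part i, write $\R^d=\R^m\times\R^K\times\R$, let $e_i$ be the $i$th basis vector of $\R^K$, and take, in epoch $j$,
\[
u_i=T^{-1/10}\bigl(r_i^{(1)},\,e_i,\,0\bigr),\qquad
x_t=\bigl(\omega\sigma T^{1/10}2^{j-1}\bar z,\;-\omega\sigma T^{1/10}\zeta,\;\ast\bigr).
\]
Here $\zeta_i=\bar z^\top(2^{j-1}r_i^{(1)}-r_i^{(j)})$ for $i\le K_0$, the other entries of $\zeta$ are zero, and the last coordinate is the nonnegative number that makes $\|x_t\|=1$. The vector $2^{j-1}r^{(1)}-r^{(j)}$ is a linear combination of $v^{(1)},\dots,v^{(j-1)}$. So in all cases $x_t$ is a function of $(H,z)$.

Let $\mathcal G$ be the event that $\|r^{(j)}\|\le T^{1/20}$ for all $j$. It is decided before the game starts, and it fails with probability at most $JKd\,T^{-1/10}=o(1)$. On $\mathcal G$, all norms $\|u_i\|$ and all margins $\omega\sigma\theta_i$ are $o(1)$. In part i, the first two components of $x_t$ have norm $O(\sigma T^{1/10+1/4+1/20})=o(1)$. Thus, on $\mathcal G$ and for large $T$, the instance is well defined and satisfies the assumptions of Section \ref{s:model}. We draw the hidden vectors conditionally on $\mathcal G$.

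\emph{The adversary.} To form $H$, the adversary needs scores. After seeing $y_{i,t}$ for a listed label $i\le K_0$, it privately draws a score from $\N(\sigma\theta_i,1)$, conditioned to be positive if $y_{i,t}=1$ and negative otherwise. It computes $\mu$ and $\Sigma$ as the functions of $H$ given by Lemma \ref{l:post}, and draws $P$ and $z$ as in the game. After $JNn$ rounds it repeats its last context, which cannot reduce the regret.

Suppose for a moment that these labels had probabilities $\Phi(\sigma\theta_i)$, where $\Phi$ is the standard normal distribution function. The interaction would then be exactly the Gaussian game conditioned on $\mathcal G$. The player runs the given algorithm on the contexts and the signs of the scores, and simulates the labels $i>K_0$ by fair coins.

The actual probabilities are $p(\omega\sigma\theta_i)$. Both $p(\omega x)$ and $\Phi(x)$ equal $\frac12+\frac x{\sqrt{2\pi}}+O(x^2)$ near $0$. On $\mathcal G$, the two probabilities are therefore close to $1/2$ and differ by $O(\sigma^2T^{1/10})$. By the chain rule over at most $ST$ observed labels, the divergence between the two interactions is $O(ST^{6/5}\sigma^4)=o(1)$. So (\ref{e:gap}) holds in the actual interaction with $1/40$ in place of $1/36$.

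\emph{The regret.} For the Hamming loss, $F(Y,\bp)=\sum_{i\in Y}(\frac12-p_i)$, and the labels $i>K_0$ contribute nothing. The same expansion gives $\reg_t\ge\sigma\gap/\sqrt{2\pi}-O(S\sigma^2T^{1/10})$. For large $T$, this is at least $\sigma\nu S/50$ whenever $\gap\ge\nu S/16$. Since $\reg_t\ge0$ always,
\begin{equation}\label{e:final}
\E R_T\ge\frac T2\cdot\frac1{40}\cdot\frac{\sigma\nu S}{50}\ge\frac{\sqrt\eta}{4000}\,\nu S\sqrt{kmJT}.
\end{equation}
This is an average over the hidden vectors, so it holds for some fixed choice of them, and hence of $u_1,\dots,u_K$.

It remains to choose between (A) and (B). Note that $\lfloor K/S\rfloor\ge K/(2S)$. Let $k_0\ge2$ be an absolute constant such that $\eta^2\sqrt k\ge\ln(ek)$ for all $k\ge k_0$.

Consider parts i and ii. If $\lfloor K/S\rfloor\ge k_0$, then $S<K$, and the hypotheses give $m\ge\sqrt{SK}$. Setting (A) applies with $\nu^2=\eta\sqrt k$, and (\ref{e:final}) is of order $S^{1/4}K^{3/4}\sqrt{dJT}$. Otherwise $K/S$ is bounded by an absolute constant, and setting (B) gives $S\sqrt{dJT}$, which is of the same order.

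For part iii, take $c_1=2/\eta^2$ and use (A). The hypotheses give $\nu^2\ge\eta d/(2S)\ge\ln(ek)/\eta$, and (\ref{e:final}) is of order $d\sqrt{KT}$.
\end{proof}

\section{Conclusions}\label{s:concl}
Against an adaptive adversary, and for $d\ge\sqrt{SK}$ and large $T$, the minimax regret of multilabel classification with partial feedback is $S^{1/4}K^{3/4}\sqrt{dT}$ up to logarithmic factors. For $d\ge3K$ the dependence on the horizon is exactly $\sqrt{T\ln T}$, and for unrestricted lists the bounds agree up to a constant.

Several questions remain. We do not know whether the factor $\ln^{1/4}(eK/S)$ is necessary. For $1\ll S\ll K$ and $d\ll\sqrt{SK}$, the upper and lower bounds can still differ polynomially. We have no matching lower bound for the ranking loss. The constant $\kappa$ grows exponentially with $R$ for the logistic link, and we have not tried to remove it from the leading term, as \cite{faury} does for logistic bandits. Finally, it is open whether the rate of Theorem \ref{t:main} can be reached in polynomial time when $S\ll K$; the corresponding question for single actions is raised in \cite{jin}.

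\begin{thebibliography}{99}\small
\bibitem{al} N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}, 1999.
\bibitem{taming} A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. E. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. In \emph{ICML}, 2014.
\bibitem{auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3:397--422, 2002.
\bibitem{chu} W. Chu, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandits with linear payoff functions. In \emph{AISTATS}, 2011.
\bibitem{faury} L. Faury, M. Abeille, C. Calauz\`enes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. In \emph{ICML}, 2020.
\bibitem{fgmz} D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. In \emph{NeurIPS}, 2020.
\bibitem{fr} D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.
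\bibitem{go} C. Gentile and F. Orabona. On multilabel classification and ranking with partial feedback. arXiv:1207.0166, Ver.~3, whose numbering we follow. Journal version: On multilabel classification and ranking with bandit feedback, \emph{JMLR}, 15:2451--2487, 2014.
\bibitem{hak} E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.
\bibitem{jin} T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
\bibitem{lwz} Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In \emph{COLT}, 2019.
\bibitem{qz} H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.
\bibitem{vts} V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.
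\bibitem{yqz} M. Yin, H. Qin, and C. Zhang. Efficient first-order contextual bandits with large action spaces. arXiv:2612.34157, 2026.
\end{thebibliography}

\end{document}
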